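# Infinite Memory Can Slow Adaptive Integration Exponentially: A Sharp Exponent for the Heat-Bath Crossing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive integration biases a Monte Carlo walk with the running average of the forces it has met. We ask how long this memory can delay the walk along one order parameter with $L+1$ windows. Let $B$ be the spread of the force over the other coordinates, integrated along the order parameter, in units of $k_BT$. For heat-bath moves between adjacent windows of a fine grid, every window is visited within $O(L^3(B+\ln L))\,e^{B/e}$ steps with high probability, whatever the other coordinates do. The constant $1/e$ cannot be lowered. For large $L$ and $1\le B\le L^{1/14}$, we construct a system and a starting state from which the method needs $e^{B/e}$ steps, with heat-bath or Metropolis moves. Yet the unbiased chain and the ideally biased chain both mix in $O(L^2)$ steps. A second system, with mixing time $O(L^6)$ and no exponentially small transition probabilities, delays convergence for $\exp(cL/\ln L)$ steps. In both systems the remaining coordinate moves only in the end windows. Power-law forgetting replaces $1/e$ by an explicit, smaller, positive constant.

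## 1 Introduction

Adaptive Monte Carlo methods learn an importance sampling bias from the run that the bias is steering. In adaptive integration [1], a close relative of the adaptive biasing force method [2], the bias is the integral of the average force observed so far. Earl and Deem [3] treated this method as a Markov chain of infinite order and argued that it converges, so that balance is needed only in the limit. Their error terms involve a mixing time that holds uniformly over every density the run might have observed. One would like to replace it by the mixing time of the limiting chain, which the method is designed to make small. We show that this is impossible, even if the unbiased chain also mixes rapidly.

We work on a finite space, as in Ref. [3], with the following discretization. A state is a pair $(k,x)$, where $k\in\{0,\dots,L\}$ is a *window* of the order parameter and $x$ is the *configuration* of the other coordinates. Its energy, in units of $k_BT$, is $u(k,x)$. *Link* $k$ joins windows $k$ and $k+1$. We define the force on a link, its spread, and the total spread by

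$$
f(k,x)=u(k+1,x)-u(k,x),\qquad \delta_k=\max_x f(k,x)-\min_x f(k,x),\qquad B=\sum_{k<L}\delta_k .
$$

We always assume $\delta_k\le1$, and we call the grid *fine* if $\sum_k\delta_k^3\le1$.

At each time $s$ with $k_s\in\{k,k+1\}$, link $k$ receives the sample $f(k,x_s)$. If its samples are $f_1,f_2,\dots$, then its successive estimates are

$$
\hat f_1=f_1,\qquad \hat f_i=\hat f_{i-1}+\frac{\gamma}{i+\gamma-1}\,(f_i-\hat f_{i-1}). \tag{1}
$$

The choice $\gamma=1$ gives the plain average over the observed density, as in Ref. [3]. A fixed $\gamma>1$ weights sample $i$ roughly by $i^{\gamma-1}$, and so discounts the past. The estimated free energy $\hat F$ has the current estimates as its increments, with increment zero on unsampled links.

After the samples at time $s$ are recorded, the walker does one of three things, each with probability $1/3$. It proposes $k+1$, proposes $k-1$, or makes a configuration move within its window. Proposals outside the range are rejected. For each link, let $d$ be its current estimate minus its current force. A move to the right across the link is accepted with probability $a(d)$, and a move to the left with probability $a(-d)$, where

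$$
a(d)=\min(1,e^d)\quad\text{(Metropolis)}\qquad\text{or}\qquad a(d)=\frac1{1+e^{-d}}\quad\text{(heat bath)} .
$$

Most quantitative theory for such methods concerns the mean-field limit, in which the current law of the walker replaces its history. There the marginal of the order parameter solves the heat equation, and convergence is exponential under logarithmic Sobolev inequalities for the conditional measures [4]. Ref. [5] gives recent rates for a partially biased version. Lelièvre and Minoukadeh [6] treat two channels that communicate only at some values of the order parameter, a feature that we borrow. For one trajectory, Benaïm, Bréhier and Monmarché [7] prove almost sure convergence of a regularized method. Fort et al. [8] compute exit times for the Wang–Landau algorithm on three states.

Several negative results are also known. Schmidler and Woodard [9] prove slow mixing of some adaptive samplers on multimodal targets. Brown and Rosenthal [10] give lower bounds that hold for every adaptation plan, and hence also without adaptation. Atchadé [11] shows that adaptation can give a larger asymptotic variance than the limiting kernel. Łatuszyński and Rosenthal [12] study adaptations whose mixing times diverge during the run. In practice, early force samples are known to mislead the bias [13]. We know of no earlier proof that adaptive integration can be superpolynomially slower than both its initial and its limiting chain, and no earlier determination of its worst-case exponent.

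That exponent is

$$
c_\gamma=\omega^{-\gamma},\qquad \omega=\gamma^{1/(\gamma-1)}\quad(\omega=e\text{ for }\gamma=1).
$$

Thus $c_1=1/e$ and $c_2=1/4$. In Sec. 2, we bound the unevenness of the histogram for every system. For heat-bath moves on a fine grid, the crossing time is then at most $e^{c_\gamma B}$ up to a polynomial factor. In Sec. 3, we construct a rapidly mixing system that attains this exponent, and a second system that is slow without any exponentially small rates. We discuss the scope of these results in Sec. 4. All constants, including those in $O(\cdot)$ and the meaning of "large," depend only on $\gamma$.

## 2 Theory

We first find how far a running average can lag behind its samples. For $0<r\le m$, let

$$
g(r,m)=\int_r^m (r/y)^\gamma\,dy .
$$

Differentiation in $r$ gives

$$
\max_r g(r,m)=g(m/\omega,m)=c_\gamma m . \tag{2}
$$

Since $g$ decreases with $\gamma$, we have $c_\gamma\le1/e$. For $\gamma=1$, Eqn. 2 is the maximization of $r\ln(m/r)$ familiar from the secretary problem [14].

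**Lemma 1.** *Let $d_i=\hat f_i-f_i$.*

*(a) Suppose that the first $r\ge1$ samples equal $-\delta$ and the rest equal $0$. Then $d_i=0$ for $i\le r$. For $i>r$, the quantity $-d_i$ is nonincreasing in $i$, and*

$$
\delta\Big(\frac ri\Big)^\gamma\le -d_i\le\delta\Big(\frac{r+\gamma-1}{i+\gamma-1}\Big)^\gamma .
$$

*(b) If all samples lie in an interval of length $\delta$, then $\big|\sum_{i\le m}d_i\big|\le\delta(c_\gamma m+1)$.*

*Proof.* In (a), Eqn. 1 gives $-d_i=\delta\prod_{j=r+1}^i\frac{j-1}{j+\gamma-1}$ for $i>r$. By Bernoulli's inequality,

$$
\Big(\frac{j-1}{j}\Big)^\gamma\le\frac{j-1}{j+\gamma-1}\le\Big(\frac{j+\gamma-2}{j+\gamma-1}\Big)^\gamma ,
$$

and both products telescope.

For (b), note that $\hat f_j$ is the average of $f_1,\dots,f_j$ with the nondecreasing weights $\nu_i=\Gamma(i+\gamma-1)/\Gamma(i)$. Hence

$$
\sum_{i\le m}d_i=\sum_{i\le m}(b_i-1)f_i,\qquad b_i=\sum_{j=i}^m\frac{\nu_i}{\nu_1+\dots+\nu_j}.
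$$

For $\gamma=1$, we have $b_i=\sum_{j=i}^m1/j$. For $\gamma>1$, the identity

$$
\frac1{\nu_1+\dots+\nu_j}=\frac{\gamma\,\Gamma(j)}{\Gamma(j+\gamma)}=\frac\gamma{\gamma-1}\Big(\frac1{\nu_j}-\frac1{\nu_{j+1}}\Big)
$$

gives $b_i=\frac\gamma{\gamma-1}(1-\nu_i/\nu_{m+1})$. In both cases $b_i$ decreases with $i$.

Adding a constant to the samples does not change any $d_i$, so we may take the interval to be $[-\delta,0]$. The sum is then smallest for a sequence that is constant or has the form in (a). By (a) and Eqn. 2, it is at least

$$
-\delta\, g(r+\gamma-1,\,m+\gamma-1)\ge-\delta c_\gamma(m+\gamma-1)\ge-\delta(c_\gamma m+1),
$$

where we used $\gamma c_\gamma=1/\omega<1$. Reflecting the samples gives the upper bound. ∎

We next convert the lag into a statement about the histogram. The walker must cross a link in the two directions alternately, which relates the numbers of visits to its ends. This is the idea behind the Ray–Knight method for self-interacting walks [15].

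**Lemma 2.** *Fix a link $k$, a stopping time $\sigma$, and $0<\eta\le1/2$. The configuration moves may depend on the past in any way. For $t>\sigma$, let $n_k$ and $n_{k+1}$ count the times in $[\sigma,t)$ spent in the two windows. Put $m=n_k+n_{k+1}$, and let $d_1,\dots,d_m$ be the values of $d$ on the link at those times. Let $V=0$ for the heat-bath rule, and $V=\sum_{i<m}|d_{i+1}-d_i|$ for the Metropolis rule. With probability at least $1-\eta$, for all $t$ with $m\ge1$,*

$$
\Big|n_{k+1}-n_k-\sum_{i\le m}\tanh\frac{d_i}2\Big|\le12\sqrt{m\ln(2m/\eta)}+2V . \tag{3}
$$

*Proof.* Put $\chi(d)=a(d)+a(-d)\in[1,2]$. Since $a(d)=e^da(-d)$, we have

$$
a(\pm d)=\tfrac12\chi(d)\big(1\pm\tanh(d/2)\big).
$$

The indicator $I_s=\mathbf 1\{k_s>k\}$ can change only in a step taken from window $k$ or $k+1$. Let $s_i$ be the $i$th such time from $\sigma$ on, and put

$$
Y_i=\frac{6\,(I_{s_i+1}-I_{s_i})}{\chi(d_i)},
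$$

with $Y_i=0$ if there is no such time. Given the history up to $s_i$, the variable $Y_i$ lies in an interval of length 6. Its conditional mean is $1+\tanh(d_i/2)$ in window $k$, and $-1+\tanh(d_i/2)$ in window $k+1$. The first $m$ conditional means therefore sum to

$$
n_k-n_{k+1}+\sum_{i\le m}\tanh(d_i/2).
$$

By the Azuma–Hoeffding inequality, $\sum_{i\le m}Y_i$ differs from this sum by more than $6\sqrt{m\ln(2m/\eta)}$ with probability at most $\eta/(2m^2)$. These probabilities sum to less than $\eta$.

The partial sums of $I_{s_i+1}-I_{s_i}$ lie in $[-1,1]$. The function $1/\chi$ is constant for the heat-bath rule and $\tfrac14$-Lipschitz for the Metropolis rule. Summation by parts thus gives $|\sum_{i\le m}Y_i|\le6+2V$, and Eqn. 3 follows. ∎

From now on, $n_k(t)$ is the number of times in $[0,t)$ spent in window $k$.

**Theorem 1.** *Consider any system, any starting state, and any configuration moves. Let $A=c_\gamma B+\sum_k\delta_k^3$ and $0<\eta\le1/2$. Let $J=0$ for the heat-bath rule. For the Metropolis rule, let $J$ be the number of configuration changes before time $t$. With probability at least $1-\eta$, for all $t\ge1$ and all windows $j,k$,*

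$$
\sqrt{n_j(t)}\le e^{A/2}\Big(\sqrt{n_k(t)}+CL\sqrt{J+\ln(2Lt/\eta)}\Big). \tag{4}
$$

*On the same event, if some window has not been visited before time $t$, then*

$$
t\le CL^3\big(A+J+\ln(2L/\eta)\big)\,e^{A}. \tag{5}
$$

*Proof.* Apply Lemma 2 to every link, with $\sigma=0$ and failure probability $\eta/L$. Write $\Lambda=\ln(2Lt/\eta)$. Eqn. 1 gives $V\le\gamma\ln m+J$. Using Lemma 1(b) and $|\tanh(d/2)-d/2|\le|d|^3/24$, we find

$$
|n_{k+1}-n_k|\le\theta_km+C\sqrt{m\Lambda}+2J,\qquad \theta_k=\frac{c_\gamma\delta_k}2+\frac{\delta_k^3}{24}\le\frac14 .
$$

Let $y\ge y'$ be the square roots of these two counts, and put

$$
\alpha_k=\ln\frac{1+\theta_k}{1-\theta_k}\le2\theta_k+\theta_k^3\le c_\gamma\delta_k+\delta_k^3 .
$$

Then $y^2\le e^{\alpha_k}y'^2+C\sqrt\Lambda\,y+CJ$, so that

$$
y\le e^{\alpha_k/2}y'+C\sqrt{\Lambda+J}.
$$

Iterating over the links between $j$ and $k$ proves Eqn. 4.

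If $n_k(t)=0$, then squaring Eqn. 4 and summing over $j$ gives $t\le K(J+\Lambda)$, with $K=CL^3e^A$. Eqn. 5 follows from $\ln t\le t/(2K)+\ln(2K)$. ∎

## 3 Application to a Receding Ramp

Equality in Eqn. 2 suggests how to make the method slow. On every link, the force should change once, after a fraction $1/\omega$ of the samples have been taken. We arrange this with a downhill ramp that gradually becomes shorter. The estimate goes on cancelling the part of the ramp that has disappeared, and so pushes the walker back. This keeps the walker away from the links where the estimate most needs correction.

Let $\ell$ be large, $\ell\le L\le\ell^7$, and $0<\delta\le1$. The configuration is an integer $x\in\{0,\dots,\ell^5\}$, and the length of the ramp is $h(x)=\lceil x/\ell^4\rceil$. We set

$$
u(k,x)=\delta\max\{h(x)-k,\,0\}+10\,x\ln\ell . \tag{6}
$$

Thus $f(k,x)=-\delta$ for $k<h(x)$, and $f(k,x)=0$ otherwise. The total spread is $B=\delta\ell$. In every configuration the energy is nonincreasing toward window $L$.

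The configuration moves are Metropolis moves for $u$, with the following proposals.

- In window $L$, each of $x\pm1$ is proposed with probability $1/8$.
- In window $0$, each of the moves $x\to x-1$ and $x-1\to x$ is proposed with a probability $q(x)\in[0,1/8]$, specified below.
- In the other windows, $x$ does not move.

Under any fixed bias, the ground configuration $x=0$ has equilibrium probability at least $1-2\ell^{-10}$ in every window. Call a fixed bias *nearly flat* if the absolute values of its increments sum to at most 1. The zero bias is nearly flat. So is the exact free energy $F_k=-\ln\sum_xe^{-u(k,x)}$, which is monotone and lies in $[-2\ell^{-10},0]$. So is every fixed point of the method, since the equilibrium mean force is at most $2\ell^{-10}$ in size for $k<\ell$ and vanishes for $k\ge\ell$.

**Lemma 3.** *For either acceptance rule, any $q$, and any nearly flat fixed bias, the total variation mixing time from the worst starting state is $O(L(L+\ell^5))$.*

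*Proof.* Let $\varphi(k)$ be the mean time to reach window $L$ from window $k$ when $x$ is frozen at $0$. This birth-and-death chain has step probabilities bounded below and stationary weights within a factor $e$ of one another. Hence $0<\varphi(k)-\varphi(k+1)\le CL$.

Since $f\le0$, any other configuration makes steps to the right at least as likely and steps to the left at most as likely. The mean change of $\varphi(k_s)$ is therefore at most $-1$ when $k_s<L$, and at most $CL$ when $k_s=L$. The mean change of $x_s$ is at most $-1/48$ when $k_s=L$ and $x_s\ge1$. It is at most $\ell^{-10}$ when $k_s<L$.

Because $L\le\ell^7$, there is a constant $C'$ such that $\varphi(k)+C'Lx$ has mean change at most $-1/2$ at every state except $z=(L,0)$. The mean time to hit $z$ from any state is thus at most an integer $H=O(L(L+\ell^5))$.

The transition matrix $P$ is reversible with respect to its stationary law $\pi$, and its holding probabilities are at least $1/4$. Therefore

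$$
\frac{P^s(z,z)}{\pi(z)}-1=\sum_i p_i\xi_i^s,\qquad p_i\ge0,\quad -\tfrac12\le\xi_i<1 .
$$

The sum of the left side over $s\ge0$ is the mean hitting time of $z$ from $\pi$ [16, Ch. 10], so $\sum_ip_i/(1-\xi_i)\le H$. Since $\xi_i^{2s}\le1/(s(1-\xi_i))$, the Cauchy–Schwarz inequality gives

$$
4\|P^s(z,\cdot)-\pi\|_{\rm TV}^2\le\frac{P^{2s}(z,z)}{\pi(z)}-1\le\frac Hs .
$$

From any start, the distance to $\pi$ after $2s$ steps is then at most $H/s+\frac12\sqrt{H/s}$. This is less than $1/4$ for $s=16H$. ∎

We now run the adaptive method from $(0,\ell^5)$. Both proofs below use a modified run in which all increases of $x$ are rejected, and then bound the probability that the modification matters.

In the modified run, let $\sigma_k$ be the first time at which $h(x)=k$, so that $\sigma_\ell=0$. The interval $[\sigma_h,\sigma_{h-1})$ is *stage* $h$, and the stages occur in the order $\ell,\dots,1$. Link $k<\ell$ receives the sample $-\delta$ before $\sigma_k$, and the sample $0$ from then on. Let $M_k$ be the number of its samples before $\sigma_k$. Whenever $M_k\ge1$, Lemma 1(a) applies with $r=M_k$. In all cases $d\le0$ and $V\le2$, so the right side of Eqn. 3 is at most

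$$
16\sqrt{m\ln(2m/\eta)} . \tag{7}
$$

**Theorem 2.** *Fix $\gamma\ge1$ and either acceptance rule. For every large $L$ and every $B\in[1,L^{1/14}]$, there is a system of the form in Eqn. 6, on a fine grid and with total spread $B$, that has the following properties.*

*(a) The unbiased chain, the chain biased by $F$, and the chain biased by any fixed point of the method all mix in $O(L^2)$ steps.*

*(b) With probability $1-O(L^{-1/7})$, the adaptive run from $(0,\ell^5)$ visits neither window $L$ nor the ground configuration up to time $e^{c_\gamma B}$.*

*(c) On the same event, at all times $t$ with $L^2\le t\le e^{c_\gamma B}$,*

$$
\big|(\hat F_L-\hat F_0)-(F_L-F_0)\big|\ge c_\gamma B-C .
$$

*Proof.* Take $\ell=\lceil L^{1/7}\rceil$ and $\delta=B/\ell$. Then $\delta\ge1/\ell$ and $\delta B\le1$, so the grid is fine. Let $\kappa=c_\gamma-C_1\delta$, where the constant $C_1$ is fixed below. For large $L$ we have $c_\gamma/2\le\kappa\le1$. Define

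$$
r_k=\ell^6e^{\kappa\delta(\ell-k)},\qquad \mu_\ell=r_{\ell-1},\qquad \mu_h=r_{h-1}-r_h\quad(1\le h<\ell),\qquad q(x)=\frac{3\ell^4}{\mu_{h(x)}} .
$$

Since $\mu_h\ge\kappa\ell^5$, we have $q\le1/8$. Part (a) follows from Lemma 3.

*The schedule of the ramp.* In the modified run we also suppress the configuration moves in window $L$. The numbers of visits to window $0$ at the successive values $x\ge1$ are then independent geometric variables with means $3/q(x)$. The number of such visits in stage $h$ has mean $\mu_h$ and variance at most $\mu_h^2/\ell^4$. By Chebyshev's inequality and a union bound over the stages, except with probability $\ell/(\ell^4\delta^2)\le1/\ell$,

$$
|n_0(\sigma_k)-r_k|\le\delta r_k\qquad(0\le k<\ell). \tag{8}
$$

The expected number of increases of $x$ in window $0$ that the modification prevents before $\sigma_0$ is at most

$$
\ell^{-10}\sum_{x=1}^{\ell^5-1}\frac{q(x+1)}{q(x)}\le2\ell^{-5}.
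$$

Apart from an event of this probability, the true and modified runs agree until they reach $x=0$ or window $L$.

Apply Lemma 2 to each link $k<\ell$, with $\sigma=0$ and $\eta=\ell^{-2}$. By Eqn. 7, except with probability $1/\ell$, all the errors in Eqn. 3 are at most

$$
\ell^{-2}\max(m,\ell^6). \tag{9}
$$

We work on the event that Eqns. 8 and 9 hold.

*The histogram on the ramp.* Before $\sigma_k$, every link $j\le k$ has $d=0$. By Eqn. 9, $n_{j+1}(\sigma_k)/n_j(\sigma_k)=1+O(\ell^{-2})$ as long as $n_j(\sigma_k)\ge\ell^6/2$. Starting from Eqn. 8, induction on $j$ gives

$$
n_j(\sigma_k)=r_k(1+O(\delta))\quad(j\le k+1),\qquad M_k=2r_k(1+O(\delta)). \tag{10}
$$

*The final histogram.* Put $N_k=n_k(\sigma_0)$. We claim that

$$
N_k\le\omega r_k\qquad(0\le k\le\ell). \tag{11}
$$

For $k=0$ this follows from Eqn. 8, since $\omega>1$.

Suppose that $N_k\le\omega r_k$ but $N_{k+1}>\omega r_{k+1}$, and put $m=N_k+N_{k+1}\ge\ell^6$. Since $d\le0$, Eqns. 3 and 9 give $N_{k+1}\le N_k+\ell^{-2}m$. Both counts therefore equal $\omega r_k(1+O(\delta))$.

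The function $g$ is smooth and homogeneous of degree one. Lemma 1(a) and Eqns. 2 and 10 thus give

$$
\sum_{i\le m}|d_i|\ge\delta\big(g(M_k,m)-1\big)=2\delta c_\gamma\omega r_k\,(1+O(\delta)).
$$

We insert this in Eqn. 3, using $\tanh(|d|/2)\ge(1-\delta^2)|d|/2$ and $\ell^{-2}\le\delta^2$. The result is

$$
N_{k+1}\le\omega r_k\,(1-c_\gamma\delta+C_1\delta^2).
$$

The constants in these estimates are uniform in $\kappa\in(0,1]$, so this inequality fixes $C_1$ without circularity. Its right side equals $\omega r_k(1-\kappa\delta)$, which is at most $\omega r_{k+1}$. This contradiction proves Eqn. 11. In particular, window $\ell$ is visited at most $\omega\ell^6$ times before $\sigma_0$.

*Beyond the ramp.* On the links $k\ge\ell$, the force and its estimate vanish, and the walk is symmetric. Each visit to window $\ell$ starts an excursion that reaches window $L$ with probability at most $1/(L-\ell)\le2\ell^{-7}$. The mean time spent to the right of $\ell$ per visit is $L-\ell$. Except with probability $O(1/\ell)$, the first $\lceil\omega\ell^6\rceil$ visits therefore lead to no visit to window $L$, and to at most $L^2/2$ steps to the right of $\ell$.

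Window $L$ is then not reached by time $\sigma_0$, so the true run agrees with the modified run up to that time. Part (b) follows from

$$
\sigma_0\ge(1-\delta)r_0=(1-\delta)\,\ell^6e^{c_\gamma B-C_1\delta B}>e^{c_\gamma B}.
$$

*The estimate.* By Eqn. 10, fewer than $L^2/2$ steps before $\sigma_{\ell-1}$ are spent in windows $0,\dots,\ell$. Hence $\sigma_{\ell-1}\le L^2$, and by that time every link $k<\ell$ has been sampled. At any later time before $\sigma_0$, Lemma 1(a) and Eqns. 10 and 11 show that the estimate on each such link is at most

$$
-\delta\Big(\frac{M_k}{2\omega r_k}\Big)^\gamma=-\delta c_\gamma(1+O(\delta)).
$$

Summing over the $\ell$ links proves (c), since $\delta B\le1$ and $|F_L-F_0|\le2\ell^{-10}$. ∎

The rates $q(x)$ in this example can be exponentially small. They are not a bottleneck, since Lemma 3 holds without them, but they do set the schedule of the ramp. We now remove them and show that the method generates a slow schedule by itself.

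**Theorem 3.** *Fix $\gamma\ge1$ and either acceptance rule. In Eqn. 6, take $\ell=L$ large, $\delta=1$, and $q=0$. Every nonzero transition probability of the unbiased chain is at least $L^{-10}/24$, and every chain with a nearly flat fixed bias mixes in $O(L^6)$ steps. With probability $1-O(1/L)$, the adaptive run from $(0,L^5)$ does not visit the ground configuration before time $\exp(cL/\ln L)$, where $c>0$.*

*Proof.* The statements about the fixed chains follow from the definition and Lemma 3. The expected number of increases of $x$ that the modification prevents before $\sigma_0$ is at most $L^{-5}$, so we may study the modified run.

*The histogram of one stage.* Let $w_h(k)$ be the number of visits to window $k$ in stage $h$. The count $w_h(L)$ is a sum of $L^4$ independent geometric variables of mean 24. By Chebyshev's inequality, except with probability $1/L$,

$$
w_h(L)=24L^4(1+O(1/L))\qquad\text{for all }h .
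$$

Apply Lemma 2 to every link and every $\sigma=\sigma_h$, with $\eta=L^{-3}$. By Eqn. 7, except with probability $1/L$, all the errors are at most $L^{-3/2}m$ whenever $m\ge L^4$.

Define $v_{h,k}\in[0,1]$ by requiring $\tanh(v_{h,k}/2)$ to be the average of $\tanh(|d|/2)$ over the samples of link $k$ in stage $h$. If $w_h(k+1)\ge L^4$, then Eqn. 3 becomes

$$
\frac{w_h(k)-w_h(k+1)}{w_h(k)+w_h(k+1)}=\tanh\frac{v_{h,k}}2+O(L^{-3/2}).
$$

Equivalently, $\ln[w_h(k)/w_h(k+1)]=v_{h,k}+O(L^{-3/2})$. Since $v_{h,k}\ge0$, downward induction on $k$ gives

$$
w_h(k)=24L^4\,y_h(k)\,(1+O(L^{-1/2})),\qquad y_h(k)=\exp\sum_{j=k}^{L-1}v_{h,j}. \tag{12}
$$

The number $v_{h,k}$ lies between the least and greatest values of $|d|$ in its stage. Lemma 1(a) therefore gives

$$
v_{h,k}=0\quad(h>k),\qquad v_{1,k}\le v_{2,k}\le\dots\le v_{k,k}. \tag{13}
$$

Define

$$
T_k=\sum_{h>k}y_h(0),\qquad S_{h,k}=\sum_{h'\ge h}y_{h'}(k).
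$$

Then $T_0\ge T_1\ge\dots\ge T_{L-1}=1$ and $S_{h,k}\le T_{h-1}$. By Eqns. 12 and 13, $M_k=48L^4T_k(1+o(1))$. By the end of stage $h$, link $k$ has received at most $48L^4S_{h,k}(1+o(1))$ samples. Hence Lemma 1(a) gives

$$
v_{h,k}\ge\tfrac12\,(T_k/S_{h,k})^\gamma\qquad(1\le h\le k). \tag{14}
$$

Eqn. 12 also gives $\sigma_0\ge\sum_hw_h(0)\ge T_0$, so it remains to bound $T_0$.

*Growth of $T_0$.* Let $D=\lceil2^{\gamma+1}\ln L\rceil$. Call an index $k\in[D,L-1]$ *slow* if $T_{k-D}\le2T_k$. We show that every slow index contributes a constant to $\ln y_1(0)$.

Let $k$ be slow, and put $h=k-D+1$. For each of the $D$ links $j\in[h,k]$, we have $T_j\ge T_k$ and $S_{h,j}\le2T_k$. Eqn. 14 gives $v_{h,j}\ge2^{-\gamma-1}$, and so

$$
y_h(k+1)\le y_h(0)/L\le2T_k/L .
$$

For every $h'<h$, Eqn. 13 now gives

$$
y_{h'}(k)\le e\,y_{h'}(k+1)\le e\,y_h(k+1)\le2eT_k/L .
$$

Thus $S_{1,k}\le S_{h,k}+2eT_k\le8T_k$. A second use of Eqn. 14 yields $v_{1,k}\ge8^{-\gamma}/2$.

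If at least $L/4$ indices are slow, then $\ln T_0\ge\ln y_1(0)\ge8^{-\gamma-1}L$. Otherwise at least $L/4$ indices in $[D,L-1]$ are not slow, and

$$
\frac{L\ln2}4\le\sum_{k=D}^{L-1}\ln\frac{T_{k-D}}{T_k}\le D\ln T_0 .
$$

In both cases $\ln T_0\ge cL/\ln L$. ∎

## 4 Discussion

For heat-bath moves on fine grids, with $1\le B\le L^{1/14}$, Theorems 1 and 2 determine the worst-case time $T$ needed to visit every window with high probability:

$$
\ln T=c_\gamma B+O(\ln L).
$$

The same holds for Metropolis runs with polynomially many configuration changes, which include the run in Theorem 2. With the plain average, the method can thus build an effective barrier of $B/e$ where the true free energy is flat. Up to logarithmic terms, it cannot build a higher one. Power-law forgetting lowers the exponent, but no fixed power removes it.

Both examples satisfy the irreducibility assumption of Earl and Deem [3], because every allowed move has a probability bounded below independently of the history. Their initial and limiting chains mix in polynomial time. Nevertheless, throughout the stated delays, the observed density stays at total variation distance $1-o(1)$ from its target. The uniform mixing time in the analysis of Ref. [3] therefore cannot be replaced by the mixing time of the initial chain, that of the limiting chain, or any polynomial in these and the number of states. Likewise, the flattening of the marginal in the mean-field theory [4] has no polynomial-time counterpart for a single walker that averages over its past, unless further assumptions are made.

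Our results have three limits. First, the configuration is frozen in the interior windows of both examples, so they do not contradict convergence estimates that assume rapid mixing within every window. Second, Theorem 1 bounds the histogram of the order parameter, not the time for the other coordinates to equilibrate. It gives no useful bound for Metropolis runs in which the configuration changes at a constant rate. Third, we do not know whether the logarithm in Theorem 3 can be removed, and we have not optimized the powers of $L$.
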